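\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title{A short cavity proof of the learning curves\\ of random features at polynomial scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random features model learns its teacher one polynomial degree at a time when the numbers of features and of examples grow as powers of the input dimension. Aguirre-L\'opez, Franz and Pastore computed the resulting learning curves with the replica method. We give a short rigorous derivation for the quadratic training loss, in all three scaling regimes, for both regression and classification. Examples and features are treated as the sites of one antisymmetric linear system. A single cavity identity then gives the self-consistent equation, the test error and a central limit theorem for the prediction. The replica formulas hold whenever teacher and student are asymptotically jointly Gaussian, which is always so in regression. In classification they can fail from degree three on, and we give the correct limit there too.
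\end{abstract}

\tableofcontents

\section{Introduction}

A very wide neural network trained close to its initialization acts as a linear method in a fixed feature space~\cite{JGH}. The random features model (RFM)~\cite{RR} keeps this structure at finite width: the hidden layer is random and frozen, and only the readout is trained. When the number $N$ of features and the number $P$ of examples grow as powers of the input dimension $D$, its learning curves form a staircase, interrupted by an interpolation peak at $N\approx P$.

Aguirre-L\'opez, Franz and Pastore~\cite{AFP} computed these curves for Gaussian data and a random polynomial teacher. Their main result is a system of saddle-point equations for the quadratic training loss, whose solution gives the average error in regression and in classification. It is derived with replicas under several working hypotheses, among them the joint Gaussianity of teacher and student.

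Here we determine the limit rigorously, for $P\ll N$, $P\asymp N$ and $P\gg N$. Under the mild conditions of Sec.~\ref{sec:model} we find that
\begin{itemize}
\item in regression, the saddle-point equations are correct at every polynomial scale;
\item in classification, they are correct at scales $\min(N,P)\ll D^{3j_0}$, where $j_0$ is the lowest degree present in the teacher;
\item beyond that scale they can be false, because the student starts to learn the non-linearity of the sign. Theorem~\ref{thm:main} covers this case as well.
\end{itemize}
We do not treat the extension to other convex losses sketched in~\cite{AFP}, or the accuracy of the formulas at finite $D$.

Three observations keep the proof short. First, the normal equations form an antisymmetric system in which examples and features play the same role, so one identity removes either. Second, one comparison of norms controls the resolvent at test points, so the large low-degree eigenvalues never have to be split off. Third, the cavity identity is also a Stein identity: a linear test function gives the test error, and an exponential one gives Gaussianity. No spherical harmonics, Stieltjes transforms or swapping arguments are needed.

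\subsection{Related works}

The rigorous results closest to ours are the following.
\begin{itemize}
\item The plateaus of the staircase were established in~\cite{GMMM,MMM}. The proportional regime $N\asymp P\asymp D$ was solved in~\cite{MM}, and in~\cite{HL} for more general losses.
\item Hu, Lu and Misiakiewicz~\cite{HLM} proved the regression formulas at all polynomial scales, for data and weights on the sphere. They compute the Stieltjes transform of a block kernel matrix by a leave-one-out analysis built on Gegenbauer expansions.
\item Defilippis, Loureiro and Misiakiewicz~\cite{DLM} proved a deterministic equivalent for the regression error, conjectured in~\cite{Simon}, with rates that we do not obtain. Our equations~\eqref{eq:u}--\eqref{eq:EW} are a symmetric form of theirs. They assume a Hanson--Wright inequality for the eigenfunctions, and leave open its relaxation to standard non-linear models.
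\item Wen, Hu, Lu, Fan and Misiakiewicz~\cite{Wen} treat general losses and classification for $N\asymp P\asymp D^2$, by a Malliavin--Stein argument and two rounds of Lindeberg swapping. They discovered that Gaussian equivalence can fail when the label depends non-linearly on a linear form. The failure we exhibit is an instance of their mechanism.
\end{itemize}
We know of no earlier proof for classification at general polynomial scales.

Several of our tools are borrowed. Leave-one-out analysis of random features through Gaussian concentration is due to Louart, Liao and Couillet~\cite{LLC}. Block linearizations appear in~\cite{MM,HLM,LP}. Lemma~\ref{lem:norm} combines the small-ball method~\cite{KM} with the splitting into low and high degrees of~\cite{MMM}, and Appendix~\ref{app:eig} is a variant of a Gram matrix estimate of~\cite{GMMM}. Stein's method was combined with cavity arguments in~\cite{Cha}. The two-copy argument in Lemma~\ref{lem:teacher} is from~\cite{DF}.

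\section{The model}\label{sec:model}

Inputs $x\in\mathbb R^D$ are standard Gaussian. For $I\subset\{1,\dots,D\}$ write $x_I=\prod_{\alpha\in I}x_\alpha$. Labels are drawn from a teacher of fixed degree $B$,
\begin{equation}
y\sim p(\,\cdot\,|\nu(x)),\qquad \nu=\sum_{j=1}^B\tau_j\nu_j,\qquad
\nu_j(x)=\binom Dj^{-1/2}\sum_{|I|=j}\theta_Ix_I ,
\end{equation}
with i.i.d.\ standard Gaussian $\theta_I$ and $\sum_j\tau_j^2=1$. In \emph{regression} $y$ is $\nu$ plus independent Gaussian noise. In \emph{classification} $y=\sgn\nu$. Given $P$ independent examples $(x^\mu,y^\mu)$ and $N$ independent standard Gaussian vectors $F_i\in\mathbb R^D$, the student is
\begin{equation}\label{eq:student}
\lambda(x)=\frac1{\sqrt N}\sum_{i=1}^Nw_i\,\sigma\Big(\frac{F_i\cdot x}{\sqrt D}\Big),\qquad
w\ \text{minimizing}\ \sum_{\mu=1}^P\big(y^\mu-\lambda(x^\mu)\big)^2+\zeta|w|^2 .
\end{equation}
Let $Z$ be a standard Gaussian and $\He_\ell$ the monic Hermite polynomials. Put
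\[
\mu_\ell(\varrho)=\E[\sigma(\varrho Z)\He_\ell(Z)],\quad \mu_\ell=\mu_\ell(1),\qquad
n=\min(N,P),\quad \psi_1=\frac nP,\quad\psi_2=\frac nN,\quad z=\zeta\psi_1 .
\]
We let $D\to\infty$ with $\zeta>0$ fixed, under three assumptions.
\begin{enumerate}
\item[(A1)] $\sigma$ is measurable and $|\sigma(h)|\le Ce^{C|h|}$. Each moment of $|y|$ given $\nu$ is bounded by a polynomial in $\nu$.
\item[(A2)] $\max(N,P)\le D^C$, the ratios $\psi_1,\psi_2$ converge, and $n/D^\kappa$ has a finite positive limit for some real $\kappa>0$. If $\psi_1\to0$, then $\mu_\perp^2:=\sum_{\ell>\kappa}\mu_\ell^2/\ell!$ is positive.
\item[(A3)] If $\ell<\kappa$ and $\mu_\ell=0$, then either $\mu_\ell(\varrho)=0$ for all $\varrho>0$, or the label component $y_\ell$ defined in Sec.~\ref{sec:error} vanishes.
\end{enumerate}
The regimes (i), (ii) and (iii) of~\cite{AFP} are $\psi_2\to0$, $\psi_1\psi_2\not\to0$ and $\psi_1\to0$. The formulas of~\cite{AFP} for regime (iii) divide by $\mu_\perp^2$. Assumption (A3) is void when no low coefficient vanishes, and ReLU satisfies it by homogeneity. Sec.~\ref{sec:saddle} shows that it cannot be dropped.

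For random variables, $O(\cdot)$ and $o(\cdot)$ are meant in $L^q$ for every finite $q$, as $D\to\infty$. So they can be multiplied, and an $O(1)$ variable that tends to zero in probability is $o(1)$. We write $\Lambda$ for a positive $O(1)$ variable and $C$ for a constant; both may change from line to line. The Gaussian $L^p$ norm on $\mathbb R^D$ is $\|\cdot\|_p$, and $\HS$ stands for Hilbert--Schmidt.

We use three textbook inequalities~\cite{BLM,Janson}. \emph{Poincar\'e:} $\Var f\le\E|\nabla f|^2$ for a function of a standard Gaussian vector. \emph{Efron--Stein:} $\Var X\le\sum_j\E(X-X_j)^2$ if $X$ is a function of independent variables and $X_j$ does not involve the $j$th. \emph{Hypercontractivity:} on Gaussian polynomials of bounded degree all $L^p$ norms, $1\le p<\infty$, are equivalent, uniformly in the dimension.

\section{Generalization error}\label{sec:error}

The generalization error $\epsilon_g$ is $\E(y-\lambda(x))^2$ in regression and $\mathbb P(y\ne\sgn\lambda(x))$ in classification. Here $(x,y)$ is a test point, and the average is over all the randomness.

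To describe the limit, let $Z_0,\dots,Z_B$ be independent standard Gaussians. Set $\nu=\sum_{j\ge1}\tau_jZ_j$, draw $y\sim p(\cdot|\nu)$, and denote averages over these variables by $\av\cdot$. Give the product $\prod_{j\ge1}\He_{r_j}(Z_j)$ the \emph{weight} $\sum_jjr_j$. Expand the conditional mean of $y$ given $\nu$ in these products, and let the polynomial $y_\ell(Z_1,\dots,Z_B)$ be the part of weight $\ell$.

Everything is determined by one number $u>0$. If $\kappa$ is an integer, put
\[
\delta=\lim\frac1n\binom D\kappa,\qquad\mu_\parallel^2=\frac{\mu_\kappa^2}{\kappa!},\qquad s=\frac{\mu_\parallel^2u}{\delta+\mu_\parallel^2u};
\]
otherwise put $\delta=s=0$. Let $s_\ell=1$ if $\ell<\kappa$ and $\mu_\ell\neq0$, let $s_\kappa=s$, and let $s_\ell=0$ in all other cases. With $\bar\lambda=\sum_\ell s_\ell y_\ell$, define
\begin{equation}\label{eq:limit}
d_1=\delta s+\mu_\perp^2u,\qquad d_2=\delta s^2,\qquad \cE_0=\av{(y-\bar\lambda)^2},\qquad \cW_0=s(1-s)\av{y_\kappa^2}.
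\end{equation}
Using the limits of $\psi_1,\psi_2,z$, fix $u$ by
\begin{equation}\label{eq:u}
zu=(1-\psi_1d_1)(1-\psi_2d_1),\qquad d_1\le1,
\end{equation}
and then solve the linear system
\begin{equation}\label{eq:EW}
\begin{aligned}
\cE&=\cE_0+\psi_1d_2\,\cE+\psi_2(d_1-d_2)\,\cW,\\
\cW&=\cW_0+\psi_1(d_1-d_2)\,\cE+\psi_2d_2\,\cW,
\end{aligned}
\qquad\text{and set } v=\cE-\cE_0 .
\end{equation}
Equation~\eqref{eq:u} has a unique solution by monotonicity in $u$. If $z>0$, the matrix on the right of~\eqref{eq:EW} is non-negative with column sums $\psi_kd_1<1$. If $z=0$, it is triangular with diagonal $0$ and $d_2<1$. So~\eqref{eq:EW} has a unique solution too, and $v\ge0$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\lambda_\infty=\bar\lambda+\sqrt v\,Z_0$. Given $\theta$, the features and the training set, the law of $(\nu(x),y,\lambda(x))$ at a test point converges weakly, in probability, to the law of $(\nu,y,\lambda_\infty)$. Its first and second moments converge in $L^1$. Hence $\epsilon_g\to\cE$ in regression. In classification $\epsilon_g\to\mathbb P(y\ne\sgn\lambda_\infty)$, unless $\lambda_\infty\equiv0$.
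\end{theorem}

\begin{corollary}[The replica formulas]\label{cor:replica}
The pair $(\nu,\lambda_\infty)$ is Gaussian if and only if $\bar\lambda$ is affine in $Z_1,\dots,Z_B$. In that case the moments $t^\star=\av{\lambda_\infty}$, $m^\star=\av{\nu\lambda_\infty}$ and $q^\star=\Var\lambda_\infty$ are those given by the saddle-point equations of \cite[Sec.~5.2 and App.~H]{AFP}. In particular:
\begin{enumerate}
\item[(a)] In regression with noise variance $\Delta$, $\ \epsilon_g\to1+\Delta-2m^\star+q^\star+t^{\star2}$ for every $\kappa$.
\item[(b)] In classification let $j_0=\min\{j:\tau_j\ne0\}$. If $\kappa<3j_0$ and $q^\star>0$, then $\epsilon_g\to\frac1\pi\arccos(m^\star/\sqrt{q^\star})$. If $\kappa\ge3j_0$ and $\mu_{3j_0}\ne0$, the limit is not Gaussian.
\end{enumerate}
\end{corollary}

When $\lambda_\infty\equiv0$ the replica formula for classification reads $0/0$, so nothing is lost by excluding that case.

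\section{From the kernel to a polynomial student}\label{sec:kernel}

Let $U$ be the self-adjoint operator $(Uf)(x)=\E_F[\sigma(F\cdot x/\sqrt D)f(F)]$ on Gaussian $L^2$. Thus $U^2$ is the infinite-width kernel. Given $F$, the variable $F\cdot x/\sqrt D$ is Gaussian with variance $|F|^2/D\to1$. Hence
\begin{equation}\label{eq:h}
\E\,\phi(F\cdot x/\sqrt D)\to\E\,\phi(Z)\quad\text{for measurable $\phi$ of at most exponential growth.}
\end{equation}
In particular $\|U\|_\HS$ is bounded. With $f_\star(x)=\E[y|x]$, the finite-$D$ version of~\eqref{eq:limit} is
\begin{equation}\label{eq:finite}
S=\frac{nuU^2}{1+nuU^2},\quad d_1=\frac{\Tr S}n,\quad d_2=\frac{\Tr S^2}n,\quad
\cE_0=\E_{x,y}(y-Sf_\star)^2,\quad \cW_0=\av{f_\star,S(1-S)f_\star}.
\end{equation}
The core of the paper is the next statement, which holds for any teacher. It says that the student is the filtered target $Sf_\star$ plus independent Gaussian noise.

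\begin{theorem}\label{thm:any}
Let $\sigma$ satisfy (A1), $n\to\infty$ and $\max(N,P)\le D^C$. Let $\zeta$ depend on $D$ in any way such that $1/C\le z\le C$. Let $(x,y)$ have any law in which $x$ is standard Gaussian and $y=O(1)$. Solve \eqref{eq:u} and \eqref{eq:EW} with the data~\eqref{eq:finite}. Then, for $\xi\in\mathbb R$ and deterministic functions $|g(x,y)|\le1$, which may depend on $D$,
\[
\E_{x,y}(y-\lambda)^2=\cE+o(1),\qquad
\E_{x,y}\big[g\,e^{i\xi(\lambda-Sf_\star)}\big]=e^{-v\xi^2/2}\,\E_{x,y}[g]+o(1).
\]
\end{theorem}

We prove it in Sec.~\ref{sec:cavity}. First we pass from~\eqref{eq:finite} to~\eqref{eq:limit}, assuming (A1)--(A3). Let $\Pi_\ell$ be the projection on the span of the $x_I$ with $|I|=\ell$. Expanding $\sigma(\varrho\,\cdot)$ in Hermite polynomials gives
\begin{equation}\label{eq:proj}
(Ux_I)(F)=\mu_\ell(\varrho)\,F_I/|F|^\ell,\qquad \varrho=|F|/\sqrt D,\quad |I|=\ell .
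\end{equation}

\begin{lemma}\label{lem:U}
With $U_0=\sum_\ell\mu_\ell D^{-\ell/2}\Pi_\ell$ we have $\|U-U_0\|_\HS\to0$. If $u$ has a positive limit, then $d_1,d_2$ in~\eqref{eq:finite} converge to their values in~\eqref{eq:limit}.
\end{lemma}

\begin{proof}
Both $\|U\|_\HS^2$ and $\|U_0\|_\HS^2$ tend to $\sum\mu_\ell^2/\ell!$. The length and direction of $F$ are independent, so \eqref{eq:proj} gives $\av{x_I,Ux_I}=D^{-\ell/2}(\mu_\ell+o(1))$. Hence $\av{U,U_0}_\HS$ has the same limit, the tail of the sum over $\ell$ being uniformly small by Cauchy--Schwarz. This proves the first claim.

For compact self-adjoint $A,A'$ one has $\|\phi(A)-\phi(A')\|_\HS\le\mathrm{Lip}(\phi)\|A-A'\|_\HS$, by taking matrix elements between the two eigenbases. Use this with $\phi(t)=t/\sqrt{1+t^2}$ and with $\phi^2$. It shows that replacing $U$ by $U_0$ changes $\sqrt{d_1}$ and $\sqrt{d_2}$ by $o(1)$. For $U_0$, the limiting contribution of degree $\ell$ to $(d_1,d_2)$ is $(0,0)$ if $\ell<\kappa$, is $(\delta s,\delta s^2)$ if $\ell=\kappa$, and is $(u\mu_\ell^2/\ell!,0)$ if $\ell>\kappa$. Each is dominated by $C\mu_\ell^2/\ell!$.
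\end{proof}

\begin{lemma}\label{lem:teacher}
Write $\vec\nu=(\nu_1(x),\dots,\nu_B(x))$.
\begin{enumerate}
\item[(a)] For measurable $\phi$ of polynomial growth, $\E_x\phi(\vec\nu)\to\av{\phi(Z_1,\dots,Z_B)}$ in $L^2(\theta)$.
\item[(b)] If $u$ has a positive limit, then $\E_\theta\|Sf_\star-\bar\lambda(\vec\nu)\|_2^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take independent inputs $x,x'$. Given them, $(\vec\nu(x),\vec\nu(x'))$ is a centered Gaussian vector. Its non-zero covariances are $V_j(x)=\binom Dj^{-1}\sum_{|I|=j}x_I^2$, $V_j(x')$ and $\binom Dj^{-1}\sum_{|I|=j} x_Ix_I'$. These have means $1,1,0$ and variances $O(1/D)$. So the law of the vector tends to the standard Gaussian in total variation, with bounded moments. The first two moments of $\E_x\phi(\vec\nu)$ therefore tend to $\av\phi$ and $\av\phi^2$.

(b) By (a), $\E_\theta\|f_\star-\sum_{\ell\le m}y_\ell(\vec\nu)\|_2^2\to\sum_{\ell>m}\av{y_\ell^2}$. Since $\|S\|\le1$, it suffices to show that $(S-s_\ell)y_\ell(\vec\nu)\to0$ for each $\ell$. All limits below are in $L^2(\theta,x)$.

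Consider a product $\prod_j\He_{r_j}(\nu_j)$ of weight $\ell$, with $r=\sum r_j$. As $V_j\to1$, it differs by $o(1)$ from the Wick product, with respect to $\theta$, of the same $r$ factors $\nu_j$. That Wick product equals
\[
\prod_j\binom Dj^{-r_j/2}\sum_{I_1,\dots,I_r}{:}\,\theta_{I_1}\cdots\theta_{I_r}{:}\ x_{I_1}\cdots x_{I_r},
\]
where $r_j$ of the sets have size $j$. Distinct Wick monomials are orthogonal, and each occurs at most $r!$ times. The tuples with two overlapping sets form a fraction $O(1/D)$, so their sum tends to zero. The other terms lie in the range of $\Pi_\ell$. We may thus replace $y_\ell(\vec\nu)$ by $f=\Pi_\ell\,y_\ell(\vec\nu)$.

The law of the teacher is invariant under sign changes and permutations of the coordinates of $x$. So the coefficients of $f$ are orthogonal in $L^2(\theta)$, with equal norms, and
\[
\E_\theta\|(U-\mu_\ell D^{-\ell/2})f\|_2^2\le C\binom D\ell^{-1}\|U-U_0\|_\HS^2=o(D^{-\ell}).
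\]
If $\ell\ge\kappa$, then $n=O(D^\ell)$. As $S$ is a Lipschitz function of $\sqrt{nu}\,U$, the spectral theorem gives $(S-s_\ell)f\to0$. If $\ell<\kappa$ and $\mu_\ell\ne0$, then $f-\mu_\ell^{-1}D^{\ell/2}Uf\to0$. Since $\|(1-S)U\|\le(nu)^{-1/2}$, we get $(1-S)f\to0$. In the remaining case $Uf=0$ by (A3) and~\eqref{eq:proj}, so $Sf=0$.
\end{proof}

\section{Cavity calculation}\label{sec:cavity}

In this section we prove Theorem~\ref{thm:any}.

\subsection{Examples and features as sites of one system}

Let $\Omega_1$ be the space of pairs $(x,y)$ and $\Omega_2$ the space of feature vectors $F$. Call their laws $\pi_1,\pi_2$, and put $\Omega=\Omega_1\sqcup\Omega_2$ and $\pi=\pi_1+\pi_2$. The $P$ examples and $N$ features are independent \emph{sites} $\omega_j\in\Omega$. A site in $\Omega_k$ has mass $m_j=\psi_k/n$, that is $1/P$ or $1/N$, and $\hat\pi=\sum_jm_j\delta_{\omega_j}$. Define the antisymmetric kernel
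\[
J(a,a')=-J(a',a)=\sqrt{n/z}\;\sigma(F\cdot x/\sqrt D),\qquad a=(x,y),\ a'=F,
\]
which is zero when $a,a'$ lie on the same side. Write $J_a=J(\cdot,a)$. For a measure $\beta$, write $J\beta f=\int J_a\,f(a)\,\beta(da)$, and likewise for other kernels. The norm of $L^2(\beta)$ is $\|\cdot\|_\beta$.

The operator $J\beta$ is antisymmetric on $L^2(\beta)$. So the equation $f+J\beta f=f_0$ has a unique solution $f=R_\beta f_0$, and $\|f\|_\beta^2=\av{f,f_0}_\beta\le\|f_0\|_\beta^2$. The equation itself extends $f$ to all of $\Omega$. Define the Green function $G_\beta(\cdot,a)=R_\beta J_a$. Then
\begin{equation}\label{eq:G}
G_\beta(a,a')=J(a,a')+\av{J_a,R_\beta J_{a'}}_\beta,\qquad G_\beta(a,a)\ge0,\qquad G_\beta(a,a')=\pm G_\beta(a',a).
\end{equation}
The sign is $+$ when $a,a'$ lie on the same side, because transposing $J$ amounts to changing the sign of one side. Applying $R_{\beta'}$ to $f+J\beta'f=f_0-J(\beta-\beta')f$ gives the resolvent identity
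\begin{equation}\label{eq:res}
R_\beta f_0-R_{\beta'}f_0=-G_{\beta'}(\beta-\beta')R_\beta f_0 .
\end{equation}
We use three measures.

\emph{The sample.} Let $R=R_{\hat\pi}$, $G=G_{\hat\pi}$ and $\rho=RY$, where $Y=y$ on $\Omega_1$ and $Y=0$ on $\Omega_2$. The equations for $\rho$ are the normal equations of~\eqref{eq:student}, with $w_i=\sqrt{n/(zN)}\,\rho(F_i)$. Hence $\rho=y-\lambda(x)$ on $\Omega_1$.

\emph{The cavity.} A superscript $-$ refers to $\hat\pi-m_j\delta_{\omega_j}$; such objects are independent of $\omega_j$. Put $\hat c_j=1/(1+m_jG^-(\omega_j,\omega_j))\in(0,1]$. For $f=\rho$ or $f=G(\cdot,a)$, identity~\eqref{eq:res} used in both directions gives
\begin{equation}\label{eq:cavity}
f(\omega_j)=\hat c_jf^-(\omega_j),\qquad
f^--f=m_j\hat c_j\,G^-(\cdot,\omega_j)f^-(\omega_j)=m_j\,G(\cdot,\omega_j)f^-(\omega_j).
\end{equation}

\emph{The mean field.} A bar refers to $\bar\pi=c_1\pi_1+c_2\pi_2$, for constants $c_k\in[1/C,1]$. With $u=c_1c_2/z$, inverting a $2\times2$ block matrix gives
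\begin{equation}\label{eq:bar}
\bar G=\begin{pmatrix}S/c_1&\sqrt{n/z}\,U(1-S)\\-\sqrt{n/z}\,U(1-S)&S/c_2\end{pmatrix},\qquad
\bar\rho=\begin{pmatrix}y-Sf_\star\\ c_1\sqrt{n/z}\,U(1-S)f_\star\end{pmatrix}.
\end{equation}
So $\bar R$ and $\bar G$ have bounded operator norm on $L^2(\pi)$, and $\|\bar G\|_\HS^2=O(n)$. The solution of~\eqref{eq:u} corresponds to $c_k=1-\psi_kd_1$. These values are bounded below because $d_1\le u\|U\|_\HS^2\le Cc_k$.

\subsection{Two estimates}

The first estimate compares norms on the span of the features. It is proved in Appendix~\ref{app:norm}. For $b\in\mathbb R^N$ let $f_b(x)=\sum_ib_i\sigma(F_i\cdot x/\sqrt D)$, and put $\|f\|_\emp^2=P^{-1}\sum_\mu f(x^\mu)^2$.

\begin{lemma}\label{lem:norm}
For each $p<\infty$ there is a $\Lambda$, depending only on the $F_i$ and $x^\mu$, such that for all $b$
\[
\|f_b\|_p\le\Lambda\big(\|f_b\|_1+|b|\big),\qquad \|f_b\|_1\le\|f_b\|_\emp+\Lambda\sqrt{N/P}\,|b| .
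\]
The same holds with the roles of examples and features exchanged.
\end{lemma}

On $\Omega_1$ the function $J\hat\pi f$ is an $f_b$ with $|b|\le C\sqrt{n/N}\,\|f\|_{\hat\pi}$, and symmetrically on $\Omega_2$. So $\|J\hat\pi f\|_{L^p(\pi)}\le\Lambda(\|J\hat\pi f\|_{\hat\pi}+\|f\|_{\hat\pi})$. Take $f=Rf_0$. Then $J\hat\pi f=f_0-Rf_0=G\hat\pi f_0$ by~\eqref{eq:res}, and we obtain
\begin{equation}\label{eq:bound}
\|f_0-Rf_0\|_{L^p(\pi)}=\|G\hat\pi f_0\|_{L^p(\pi)}\le\Lambda\|f_0\|_{\hat\pi}.
\end{equation}
The same bound holds in the cavity. Take $f_0=Y$ or $f_0=J_a$, and use~\eqref{eq:cavity} and the independence of $\omega_j$ from the cavity. This gives
\begin{equation}\label{eq:sizes}
\begin{gathered}
\|\rho\|_{L^p(\pi)},\ \rho^-(\omega_j)=O(1),\qquad
\|G^-(\cdot,\omega_j)\|_{L^p(\pi)},\ \|\bar G(\cdot,\omega_j)\|_\pi=O(\sqrt n),\\
\|\rho-\rho^-\|_\pi=O(n^{-1/2}),\qquad\|G-G^-\|_\HS=O(1).
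\end{gathered}
\end{equation}
By~\eqref{eq:bound}, $R$ also has norm $O(1)$ on $\mathcal H=L^2(\pi)\oplus L^2(\hat\pi)$.

The second estimate says that quadratic forms in a fresh site concentrate.

\begin{lemma}\label{lem:conc}
Let $A$ be an operator on $\mathcal H$, possibly depending on the sites, with $\|A\|=O(1)$. Let $Q(a)=\av{J_a,AJ_a}$. If $a\sim\pi_k$ is independent of the sites, then $Q(a)=\int Q\,d\pi_k+o(n)$. The same holds in the cavity.
\end{lemma}

\begin{proof}
Since $Q(a)=O(n)$, it suffices to prove convergence in $L^1$ when $\|A\|\le1$. Suppose first that $\sigma$ is smooth with compact support. Let $\hat C$ be the empirical second-moment matrix of the Gaussian vectors on the side opposite to $a$. Then $\|J_a\|^2\le Cn$, and the derivative of $a\mapsto J_a$ has squared operator norm at most $Cn(1+\|\hat C\|)/D$. By Poincar\'e, $\Var_aQ\le Cn^2(1+\|\hat C\|)/D$. This has mean $o(n^2)$, because $\E\|\hat C\|_\HS^2\le D+CD^2/n$.

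In general, choose such a smooth $\sigma_0$ with $\E(\sigma-\sigma_0)(Z)^2\le\varepsilon^2$. By~\eqref{eq:h} and Cauchy--Schwarz, replacing $\sigma$ by $\sigma_0$ in $J_a$, with $A$ unchanged, moves $Q$ by at most $C\varepsilon n$ in $L^1$ for large $D$. Let $\varepsilon\to0$.
\end{proof}

\subsection{The self-consistent equation}

Write $G_{kk'}$ for the restriction of $G$ to $\Omega_k\times\Omega_{k'}$.

\begin{lemma}\label{lem:self}
Let $u$ solve~\eqref{eq:u} and let $c_k=1-\psi_kd_1$. Then $\hat c_j=c_k+o(1)$ for $\omega_j\in\Omega_k$, and $\av{\bar G_{kk'},G_{kk'}}_\HS=\|\bar G_{kk'}\|_\HS^2+o(n)$.
\end{lemma}

\begin{proof}
Let $T$ be one of the linear functionals
\[
T_k(G)=\int G(a,a)\,\pi_k(da),\qquad T_{kk'}(G)=\av{\bar G_{kk'},G_{kk'}}_\HS .
\]
Each satisfies $T(G)=O(n)$, and $|T(f\otimes f')|\le C\|f\|_\pi\|f'\|_\pi$ on rank-one kernels. By \eqref{eq:cavity} and~\eqref{eq:sizes}, $T(G)-T(G^-)=O(m_jn)$. Efron--Stein gives $\Var T(G)=O(n)$, so $T(G)=\E T(G)+o(n)$. Lemma~\ref{lem:conc}, applied to $G^-(\omega_j,\omega_j)$, now gives
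\[
\hat c_j=\tilde c_k+o(1),\qquad \tilde c_k=\big(1+\psi_k\E T_k(G)/n\big)^{-1}\ge1/C .
\]

Next form $\bar\pi$ with any constants $c_k'\in[1/C,1]$ such that $\hat c_j=c'_k+o(1)$. By~\eqref{eq:res},
\[
T(G)-T(\bar G)=\int\Theta\,d\bar\pi-\int\Theta\,d\hat\pi,\qquad
\Theta(\omega)=T\big(\bar G(\cdot,\omega)\otimes G(\omega,\cdot)\big).
\]
By~\eqref{eq:cavity}, $\Theta(\omega_j)=\hat c_j\Theta^-(\omega_j)=c_k'\Theta^-(\omega_j)+o(n)$. Independence gives $\E\Theta^-(\omega_j)=\E\int\Theta^-d\pi_k$. Finally, $\int|\Theta-\Theta^-|\,d\pi\le C\|\bar G\|_\HS\|G-G^-\|_\HS=O(\sqrt n)$. So the two integrals have the same mean up to $o(n)$, and
\begin{equation}\label{eq:T}
\E T(G)=T(\bar G)+o(n).
\end{equation}

Take $c'=\tilde c$ and $T=T_k$. By~\eqref{eq:bar}, $T_k(\bar G)=n\,d_1(\tilde u)/\tilde c_k$ with $\tilde u=\tilde c_1\tilde c_2/z$. Hence $\tilde c_k=1-\psi_kd_1(\tilde u)+o(1)$. The function $d_1$ is increasing. If $\tilde u\ge u$, then $\tilde c_k\le c_k+o(1)$ for both $k$, while $\tilde c_1\tilde c_2\ge c_1c_2$. This forces $\tilde c_k=c_k+o(1)$, and the case $\tilde u\le u$ is symmetric. We may therefore take $c'=c$ and $T=T_{kk'}$ in~\eqref{eq:T}.
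\end{proof}

\subsection{Gaussian fluctuations}

From now on $c_k=1-\psi_kd_1$. Test functions $\varphi(a,t)$, with $a\in\Omega$ and $t\in\mathbb R$, are deterministic. A prime denotes $\partial_t$.

\paragraph{Self-averaging.} Suppose that $|\varphi''|\le C$ and $\|\varphi'(\cdot,0)\|_\pi\le C$. We claim that
\begin{equation}\label{eq:selfav}
X=\int\varphi(a,\rho(a))\,\pi(da)\quad\text{satisfies}\quad\Var X\to0 .
\end{equation}
By the last form of~\eqref{eq:cavity} and Taylor's formula,
\[
X^--X=m_j\rho^-(\omega_j)\,\Gamma(\omega_j)+O(m_j^2n),\qquad
\Gamma(\omega)=\int\varphi'(a,\rho(a))\,G(a,\omega)\,\pi(da).
\]
The dual of~\eqref{eq:bound} gives $\|\Gamma\|_{\hat\pi}=O(1)$. So $\sum_j(X^--X)^2\le\Lambda\max_jm_j\rho^-(\omega_j)^2+O(1/n)$. The maximum has second moment at most $C\sum_jm_j^2\le C/n$, and Efron--Stein proves~\eqref{eq:selfav}. In particular $\|\rho\|_{\pi_k}^2=r_k+o(1)$, where $r_k=\E\|\rho\|_{\pi_k}^2$.

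\paragraph{The Stein identity.} Let $W=\rho-\bar\rho$. Suppose that $|\varphi'|,|\varphi''|\le C$ and $\|\varphi(\cdot,0)\|_\pi\le C$. Write $\Phi(a)=\varphi(a,W(a))$ and $\Phi'(a)=\varphi'(a,W(a))$. We claim that
\begin{equation}\label{eq:stein}
\E\int W\Phi\,d\pi_k=v_k\,\E\int\Phi'\,d\pi_k+o(1),\qquad
v_k=\sum_{k'=1,2}\frac{\psi_{k'}}n\,c_{k'}^2\,\|\bar G_{kk'}\|_\HS^2\,r_{k'} .
\end{equation}
Put $\Psi(\omega)=\int\Phi(a)\bar G(a,\omega)\,\pi_k(da)$. Since $\bar G$ is bounded, $\|\Psi\|_\pi=O(1)$ and $\|\Psi-\Psi^-\|_\pi=o(1)$. By~\eqref{eq:res} we have $W=\bar G(\bar\pi-\hat\pi)\rho$. Hence, by exchangeability,
\begin{equation}\label{eq:split}
\E\int W\Phi\,d\pi_k=\sum_{k'}\Big(c_{k'}\,\E\int\rho\Psi\,d\pi_{k'}-\E\big[\rho(\omega_j)\Psi(\omega_j)\big]\Big),
\end{equation}
where $\omega_j$ is any one site in $\Omega_{k'}$. Expand around the cavity using~\eqref{eq:cavity}:
\[
\rho(\omega_j)\Psi(\omega_j)=\hat c_j\,\rho^-(\omega_j)\Psi^-(\omega_j)-m_j\hat c_j^2\,\rho^-(\omega_j)^2\,Q(\omega_j)+O(n^{-1/2}),
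\]
where
\[
Q(\omega)=\int(\Phi')^-(a)\,\bar G(a,\omega)\,G^-(a,\omega)\,\pi_k(da).
\]
The remainder is at most $Cm_j^2|\rho^-(\omega_j)|^3\int|\bar G(\cdot,\omega_j)|\,G^-(\cdot,\omega_j)^2\,d\pi$, which is $O(n^{-1/2})$ by~\eqref{eq:sizes}.

In the first term, $\Psi^-(\omega_j)$ is bounded in $L^2$, so we may replace $\hat c_j$ by $c_{k'}$. By independence its mean is then $c_{k'}\E\int\rho^-\Psi^-d\pi_{k'}$. This cancels the first term of~\eqref{eq:split} up to $o(1)$.

In the second term, $Q(\omega)$ is a quadratic form in $J_\omega$ with operator norm $O(1)$, because $\bar G(\cdot,\omega)=\bar RJ_\omega$ and $G^-(\cdot,\omega)=R^-J_\omega$. By the symmetry in~\eqref{eq:G}, $\int\bar G(a,\omega)G^-(a,\omega)\,\pi_{k'}(d\omega)$ is likewise a quadratic form in $J_a$. Apply Lemma~\ref{lem:conc} first in $\omega$ and then in $a$:
\[
Q(\omega_j)=\int Q\,d\pi_{k'}+o(n)=\av{\bar G_{kk'},G^-_{kk'}}_\HS\int(\Phi')^-d\pi_k+o(n).
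\]
By Lemma~\ref{lem:self}, the inner product is $\|\bar G_{kk'}\|_\HS^2+o(n)$. Only the factor $\rho^-(\omega_j)^2$ still depends on $\omega_j$, and its average over $\omega_j$ is $r_{k'}+o(1)$. Since $\int(\Phi')^-d\pi_k=\int\Phi'd\pi_k+o(1)$, this proves~\eqref{eq:stein}.

\paragraph{Two test functions.} First take $\varphi=2\bar\rho(a)+t$. Then~\eqref{eq:stein} reads $r_k=\|\bar\rho\|_{\pi_k}^2+v_k+o(1)$. From~\eqref{eq:bar},
\[
\|\bar G_{kk}\|_\HS^2=\frac{nd_2}{c_k^2},\quad
\|\bar G_{12}\|_\HS^2=\|\bar G_{21}\|_\HS^2=\frac{n(d_1-d_2)}{c_1c_2},\quad
\|\bar\rho\|_{\pi_1}^2=\cE_0,\quad \|\bar\rho\|_{\pi_2}^2=\frac{c_1}{c_2}\cW_0 .
\]
So the pair $(r_1,\,c_2r_2/c_1)$ solves~\eqref{eq:EW} up to $o(1)$. The column sums $1-c_k$ of that system stay away from $1$. Hence $r_1=\cE+o(1)$ and $v_1=v+o(1)$, which gives the first claim of Theorem~\ref{thm:any}.

Next take $\varphi=g(a)e^{-i\xi t}$ and $k=1$. For $K(\xi)=\E\int g\,e^{-i\xi W}d\pi_1$, identity~\eqref{eq:stein} reads $dK/d\xi=-v\xi K+o(1)$, locally uniformly in $\xi$. So $K(\xi)=e^{-v\xi^2/2}\int g\,d\pi_1+o(1)$. On $\Omega_1$ we have $-W=\lambda-Sf_\star$, and~\eqref{eq:selfav} removes the expectation. This proves Theorem~\ref{thm:any}.\qed

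\section{The three scaling regimes}\label{sec:regimes}

We now prove Theorem~\ref{thm:main}.

\paragraph{Regimes (i) and (ii).} Here $z$ has a positive limit, which is all we use about $\zeta$. The solution $u$ at finite $D$ stays in a compact subset of $(0,\infty)$. By Lemma~\ref{lem:U} and uniqueness, it converges to the solution of the limiting equation. Lemma~\ref{lem:teacher} then shows that, in probability over $\theta$:
\begin{itemize}
\item each moment of $y$ converges;
\item $\cE_0$ and $\cW_0=\av{f_\star,Sf_\star}-\|Sf_\star\|_2^2$ converge to their values in~\eqref{eq:limit};
\item the characteristic function of $(\nu,y,Sf_\star)$ converges pointwise to that of $(\nu,y,\bar\lambda)$.
\end{itemize}
Fix $\xi_1,\xi_2,\xi$. Every subsequence has a further subsequence along which these countably many limits hold for almost every $\theta$. Along it, apply Theorem~\ref{thm:any} at fixed $\theta$, with $g=\exp i(\xi_1\nu+\xi_2y+\xi Sf_\star)$. It follows that the conditional characteristic function of $(\nu,y,\lambda)$ converges in probability to that of $(\nu,y,\lambda_\infty)$.

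The $\Lambda$ in~\eqref{eq:bound} does not involve the labels. So $\|\lambda\|_4=O(1)$ also when $\theta$ is random, and the first and second moments converge in $L^1$.

\paragraph{Regime (iii).} Now $n=N\ll P$ and $z\to0$. The student is the $f_b$ that minimizes $\|y-f_b\|_\emp^2+z|b|^2$. Let $\lambda_\varepsilon$ be the student trained with a fixed $\varepsilon>0$ in place of $z$. The previous paragraph applies to it. Since $\mu_\perp>0$, the limiting solution of \eqref{eq:u} and \eqref{eq:EW} is continuous as $\varepsilon\to0$. It remains to prove
\begin{equation}\label{eq:compare}
\limsup_D\E\|\lambda-\lambda_\varepsilon\|_2^2\le C\varepsilon^2 .
\end{equation}

Appendix~\ref{app:eig} shows that $|b|\le C\|f_b\|_2$ for all $b$, outside an event of probability $O(D^{-q})$ for every $q$. When this holds, Lemma~\ref{lem:norm} gives $\|f_b\|_4\le\Lambda\|f_b\|_2$. As $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, we get
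\[
|b|\le\Lambda\|f_b\|_1\le\Lambda\|f_b\|_\emp+\Lambda\sqrt{N/P}\,|b| .
\]
The last term is at most $|b|/2$ outside an event of probability $O((N/P)^q)$, for every $q$. Off both events, $|b|\le\Lambda\|f_b\|_\emp$ for all $b$. So every eigenvalue $e$ of the empirical Gram matrix of the features is at least $1/\Lambda$. For $z\le\varepsilon$ the two ridge filters $e/(e+z)$ and $e/(e+\varepsilon)$ differ by at most $\varepsilon/e$. Thus $\|\lambda-\lambda_\varepsilon\|_\emp\le\Lambda\varepsilon$, and Lemma~\ref{lem:norm} gives $\|\lambda-\lambda_\varepsilon\|_2\le\Lambda\varepsilon$.

In any case $\|\lambda\|_\emp$ and $\sqrt z\,|b|$ are at most $\|y\|_\emp$, and likewise for $\lambda_\varepsilon$. So both students have $L^2$ norm at most $\Lambda\sqrt{P/N}$, and the exceptional events contribute $o(1)$. This proves~\eqref{eq:compare}.

In all three regimes $\lambda_\infty$ is a polynomial in Gaussian variables. It therefore has no atom at $0$ unless it vanishes identically, and the statement on classification follows.\qed

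\section{Comparison with the saddle-point equations}\label{sec:saddle}

\paragraph{When the limit is Gaussian.} We have $y_0=\av y$, and for $\ell\geq1$ the linear part of $y_\ell$ is $\av{y\nu}\tau_\ell Z_\ell$. So if $\bar\lambda$ is affine, $(\nu,\lambda_\infty)$ is Gaussian with
\begin{equation}\label{eq:mq}
t^\star=s_0\av y,\qquad m^\star=\av{y\nu}\sum_\ell s_\ell\tau_\ell^2,\qquad q^\star=\av{y\nu}^2\sum_\ell s_\ell^2\tau_\ell^2+v .
\end{equation}
Otherwise $\lambda_\infty$ is a Gaussian polynomial of degree at least two, and its tails are heavier than Gaussian~\cite[Ch.~6]{Janson}. In regression $y_\ell=\tau_\ell Z_\ell$. In classification $\sgn\nu=\sqrt{2/\pi}\,(\nu-\He_3(\nu)/6+\cdots)$, and the term of lowest weight in $\He_r(\nu)$ is $\tau_{j_0}^r\He_r(Z_{j_0})$. So the first non-affine $y_\ell$ has $\ell=3j_0$.

\paragraph{The dictionary.} To finish the proof of Corollary~\ref{cor:replica} we match~\eqref{eq:mq} with~\cite{AFP}. Take regime (ii) with $\kappa=L$ an integer and $\mu_L\neq0$. Put $\eta=N/\binom DL=1/(\psi_2\delta)$, $r=\mu_\perp^2/\mu_\parallel^2$ and $c_1=1/(1+\chi^\star)$. Let $g$ and $g'$ be the Marchenko--Pastur Stieltjes transform and its derivative at $-\gamma$, so that $1/g=\gamma+1/(1+\eta g)$. After the hatted variables are eliminated, the equations of~\cite[App.~H]{AFP} read
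\begin{gather*}
\gamma=r+\frac NP\frac{\zeta}{\mu_\parallel^2c_1},\qquad
1-c_1=\frac NP\,(rg+1-\gamma g),\qquad
\frac{\mu_L}{\sqrt{L!}}\,m^{(L)}=\av{y\nu}\tau_L\,\eta(1-\gamma g),\\
\mu_\perp^2q^{(0)}=\frac NPr^2g'\cE+r\eta A(g-\gamma g'),\qquad
\mu_\parallel^2q^{(L)}=\frac NPr(g-\gamma g')\cE+\eta A(1-2\gamma g+\gamma^2g').
\end{gather*}
Here $\cE=\av{(y-t^\star)^2}-2\av{y\nu}m^\star+q^\star$ and $A=\av{y\nu}^2\tau_L^2+\psi_1\delta\cE$. The degrees below $L$ enter $t^\star,m^\star,q^\star$ exactly as in~\eqref{eq:mq}.

Define $u$ by $g=\psi_2\mu_\parallel^2u$. The relation for $g$ gives $\eta(1-\gamma g)=s$, and the third equation gives $m^\star$ in~\eqref{eq:mq}. The second equation becomes $c_1=1-\psi_1d_1$. The first, multiplied by $g$, becomes~\eqref{eq:u}. Differentiating the relation for $g$ gives
\[
g'=\frac{g^2}{1-\psi_2d_2},\quad
\eta(g-\gamma g')=\frac{g\,s(1-s)}{1-\psi_2d_2},\quad
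\eta(1-2\gamma g+\gamma^2g')=s^2+\frac{\psi_2d_2(1-s)^2}{1-\psi_2d_2}.
\]
Define $\cW$ by the second line of~\eqref{eq:EW}, that is $(1-\psi_2d_2)\cW=As(1-s)+\psi_1\mu_\perp^2u\,\cE$. The last two equations become
\[
\mu_\perp^2q^{(0)}=\psi_2\mu_\perp^2u\,\cW,\qquad \mu_\parallel^2q^{(L)}=As^2+\psi_2\delta s(1-s)\cW .
\]
Their sum is $\av{y\nu}^2\tau_L^2s^2+\psi_1d_2\cE+\psi_2(d_1-d_2)\cW$. This gives $q^\star$ in~\eqref{eq:mq} and the first line of~\eqref{eq:EW}.

The systems of~\cite{AFP} for the other regimes are the limits of this one. Regime (i) is $\psi_2\to0$, where $q^{(0)}=0$ and $\mu_\parallel^2q^{(L)}=As^2$. Regime (iii) is $\psi_1\to0$, where $\gamma=r$ and $d_1=1$. The cases $\mu_L=0$ and non-integer $\kappa$ are the limits $\mu_L\to0$ and $\delta\to0$. Our equations are continuous in each of these limits.\qed

\paragraph{Two counterexamples.} The restrictions in Corollary~\ref{cor:replica}(b) and in (A3) are needed.

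First, take $y=\sgn\nu$ with a linear teacher, $N\asymp D^4$ and $P\asymp D^5$. Let $\sigma$ be non-polynomial with $\mu_1\mu_3\ne0$, as ELU is. Then $v=0$ and $\lambda_\infty=\sqrt{2/\pi}\,\nu(9-\nu^2)/6$. So $\epsilon_g\to\mathbb P(|Z|>3)>0$, whereas the replica formula gives $0$. For a linear teacher, \cite[Fig.~3]{AFP} reports only qualitative agreement with simulations near $N\approx P\asymp D^3$. That is the scale at which the correction first appears.

Second, take $\sigma=\He_3$, so that $\mu_1=0$, with $y=\nu_1(x)$ and $N\asymp P\gg D^2$. Gaussian integration by parts shows that $U$ maps $\frac16\sqrt D\,(|F|^2-D-2)F_\alpha$, of norm $O(D)$, to $(|x|^2/D)\,x_\alpha$. Since $\|(1-S)U\|\le(nu)^{-1/2}=o(1/D)$, we get $(1-S)f_\star\to0$. By Theorem~\ref{thm:any} the linear teacher is learned, although its Hermite coefficient in $\sigma$ vanishes.

\section{Conclusions and perspectives}

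At polynomial scales a random features student is a linear filter of its target plus independent Gaussian noise. The filter is fixed by one scalar equation and the noise by two linear ones. For a random polynomial teacher the filter acts degree by degree. This gives the saddle-point equations of~\cite{AFP} whenever only the affine part of the label is learned.

Two questions remain. One is to find an equally short argument for other convex losses, where the cavity update~\eqref{eq:cavity} is no longer exact. The other is to quantify the error at finite $D$. The equations with data~\eqref{eq:finite}, which keep the exact kernel, are a natural starting point.

\appendix

\section{Norms on the span of the features}\label{app:norm}

We prove Lemma~\ref{lem:norm}.

\emph{First inequality.} We may take $p$ even. Fix a large integer $m$. Let $h_i$ be $\sigma(F_i\cdot x/\sqrt D)$ minus its projection on the polynomials of degree at most $m$, and let $h=\sum b_ih_i$. Hypercontractivity gives $\|f_b-h\|_p\le C\|f_b-h\|_1$. So it suffices to show that $\|h\|_p\le\Lambda|b|$.

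Put $M=\max_i\|h_i\|_{2p}$. Then $M\le C\exp(C\max_i|F_i|^2/D)=O(1)$, because $N\le D^C$. Expand $\E_xh^p$ as a sum over $p$-tuples of indices. The tuples in which every index is repeated contribute at most $CM^p|b|^p$.

Suppose that an index $i$ occurs only once in a tuple. Let $\vartheta$ be the length of the projection of $F_i/|F_i|$ on the span of the other vectors $F_{i'}$ in the tuple. Condition on the projection of $x$ on that span. This multiplies the norm of the degree-$\ell$ Hermite component of $h_i$ by $\vartheta^\ell$. Only degrees above $m$ occur, so the tuple contributes at most $\vartheta^mM^p|b|^p$. Now $F_i/|F_i|$ is uniform on the sphere and independent of the span, so $\vartheta=O(D^{-1/2})$. The sum of $\vartheta^m$ over these tuples is $O(N^pD^{-m/2})$, which is $O(1)$ for large $m$.

\emph{Second inequality.} Let $\Sigma^\mu=(\sigma(F_i\cdot x^\mu/\sqrt D))_{i\le N}$, and let $\epsilon_\mu$ be independent random signs. Symmetrization and the contraction principle~\cite[Lemma~6.3 and Theorem~4.12]{LT}, applied at fixed features to the contraction $t\mapsto|t|$, give for every $q\ge1$
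\[
\E\sup_{|b|\le1}\Big|\,\|f_b\|_1-\frac1P\sum_\mu|f_b(x^\mu)|\,\Big|^q\le4^q\,\E\Big|\frac1P\sum_\mu\epsilon_\mu\Sigma^\mu\Big|^q .
\]
By the Khintchine--Kahane inequality, the right side is at most $C\,\E(P^{-2}\sum_\mu|\Sigma^\mu|^2)^{q/2}\le C(N/P)^{q/2}$. Finally, $P^{-1}\sum_\mu|f_b(x^\mu)|\le\|f_b\|_\emp$.\qed

\section{The least eigenvalue in regime (iii)}\label{app:eig}

We show that $|b|\le C\|f_b\|_2$ for all $b$, outside an event of probability smaller than any power of $1/D$. Choose $\ell>\kappa$ with $\mu_\ell\ne0$. Put $d=\binom D\ell$ and $\phi_i=d^{-1/2}((F_i)_I)_{|I|=\ell}$, so that $\E\phi_i\phi_i^\top$ is the identity divided by $d$. By~\eqref{eq:proj},
\[
\|f_b\|_2\ge\|\Pi_\ell f_b\|_2=\Big|\sum_ib_ia_i\phi_i\Big|,\qquad a_i=\mu_\ell(|F_i|/\sqrt D)\,\sqrt d/|F_i|^\ell .
\]
Both $|F_i|^2/D$ and $|\phi_i|^2=V_\ell(F_i)$ are $1+O(D^{-1/2})$, by hypercontractivity. So, with the required probability, all $|a_i|\ge1/C$ and all $|\phi_i|^2\ge1/2$. It remains to show that the off-diagonal part $H$ of the Gram matrix of the $\phi_i$ has norm at most $1/4$.

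Fix an even $q$, and define $\xi\ge0$ by $\xi^q=N^{-1}\E\Tr H^q=\E(H^q)_{11}$. Let $h$ be the first column of $H$ without its first entry, and $H_1$ the complementary minor. Cutting closed walks at their returns to $1$ gives
\[
(H^q)_{11}=\sum_{r\ge1}\ \sum_{m_1+\dots+m_r=q-2r}\ \prod_{i=1}^rh^\top H_1^{m_i}h .
\]
Each factor is bounded by $Q_m=h^\top|H_1|^mh$, a non-negative polynomial of degree $2\ell$ in $F_1$. Its mean over $F_1$ is $d^{-1}\Tr\big[|H_1|^m(H_1+\operatorname{diag}(|\phi_i|^2)_{i\ge2})\big]$. Use hypercontractivity in $F_1$, H\"older's inequality for traces, and $\Tr H_1^q\le\Tr H^q$. They give $\|Q_m\|_{L^{q/(m+2)}}\le C(N/d)\,\xi^m(1+\xi)$. By H\"older's inequality again,
\[
\xi^q\le C\sum_{r=1}^{q/2}\Big(\frac Nd(1+\xi)\Big)^r\xi^{q-2r}.
\]
Hence $\xi^2\le C(N/d)(1+\xi)$, and so $\xi^2\le CN/d=O(D^{\kappa-\ell})$. Therefore $\mathbb P(\|H\|>1/4)\le4^qN\xi^q$, which is smaller than any given power of $1/D$ when $q$ is large.\qed

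\begin{thebibliography}{99}
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS (2018).
\bibitem{RR} A.~Rahimi and B.~Recht, \emph{Random features for large-scale kernel machines}, NeurIPS (2007).
\bibitem{AFP} F.~Aguirre-L\'opez, S.~Franz and M.~Pastore, \emph{Random features and polynomial rules}, arXiv:2402.10164.
\bibitem{GMMM} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari, \emph{Linearized two-layers neural networks in high dimension}, Ann. Statist. \textbf{49}, 1029 (2021).
\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari, \emph{Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration}, Appl. Comput. Harmon. Anal. \textbf{59}, 3 (2022).
\bibitem{MM} S.~Mei and A.~Montanari, \emph{The generalization error of random features regression: precise asymptotics and the double descent curve}, Comm. Pure Appl. Math. \textbf{75}, 667 (2022).
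\bibitem{HL} H.~Hu and Y.~M.~Lu, \emph{Universality laws for high-dimensional learning with random features}, IEEE Trans. Inform. Theory \textbf{69}, 1932 (2023).
\bibitem{HLM} H.~Hu, Y.~M.~Lu and T.~Misiakiewicz, \emph{Asymptotics of random feature regression beyond the linear scaling regime}, arXiv:2403.08160.
\bibitem{DLM} L.~Defilippis, B.~Loureiro and T.~Misiakiewicz, \emph{Dimension-free deterministic equivalents and scaling laws for random feature regression}, arXiv:2405.15699.
\bibitem{Simon} J.~B.~Simon, D.~Karkada, N.~Ghosh and M.~Belkin, \emph{More is better in modern machine learning: when infinite overparameterization is optimal and overfitting is obligatory}, arXiv:2311.14646.
\bibitem{Wen} G.~G.~Wen, H.~Hu, Y.~M.~Lu, Z.~Fan and T.~Misiakiewicz, \emph{When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling}, arXiv:2512.03325.
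\bibitem{LLC} C.~Louart, Z.~Liao and R.~Couillet, \emph{A random matrix approach to neural networks}, Ann. Appl. Probab. \textbf{28}, 1190 (2018).
\bibitem{LP} H.~Latourelle-Vigeant and E.~Paquette, \emph{Dyson equation for correlated linearizations and test error of random features regression}, arXiv:2312.09194.
\bibitem{KM} V.~Koltchinskii and S.~Mendelson, \emph{Bounding the smallest singular value of a random matrix without concentration}, Int. Math. Res. Not. \textbf{2015}, 12991 (2015).
\bibitem{Cha} S.~Chatterjee, \emph{Spin glasses and Stein's method}, Probab. Theory Related Fields \textbf{148}, 567 (2010).
\bibitem{DF} P.~Diaconis and D.~Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12}, 793 (1984).
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press (2013).
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press (1997).
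\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer (1991).
\end{thebibliography}

\end{document}
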